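\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\mbX}{\mathbf{X}}
\newcommand{\mbL}{\mathbf{L}}
\newcommand{\parhead}[1]{\medskip\noindent\textbf{#1}~}

\title{A pigeonhole proof of disentanglement via tree-structured environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent causal variables can sometimes be recovered from the way their effects on a
target differ between datasets. Layne et al.\ proved such a guarantee for datasets
arranged in a tree: if at most one effect changes along each arc and every effect
changes somewhere, then the sparsest exact fit identifies the latents up to
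permutation and scaling. Their proof establishes linear identifiability, extracts a
permutation from a determinant, and then compares supports column by column. We give
a proof that needs none of these steps. Subtracting the predictions at the two ends
of an arc shows that each true change costs the learner at least one nonzero
parameter. By the pigeonhole principle it costs exactly one, and the subtracted
equation then says that a true latent is a multiple of a learned one. The proof adds
no assumptions and uses no auxiliary lemma.
\end{abstract}

\section{Introduction}

Scientific measurements are often indirect. A biologist who predicts a disease from
gene expression, for example, would like to learn which proteins mediate it. Good
predictions do not answer this question, because a model built on mixtures of
protein levels can predict equally well. What is needed is a \emph{disentangled}
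representation, with one coordinate for each latent variable.

Without further structure, such a representation cannot be identified
\citep{hyvarinen1999,locatello2019}. \citet{layne2024} find this structure in a
known tree of environments, such as a lineage of cell types, along which the effects
of the latents change sparsely. Their method, Tree-Based Regularization (TBR),
penalizes the number of changes in the learned model. Their main theoretical result
is that this identifies the latents up to permutation and scaling when the true
changes are 1-sparse.

This paper gives a simpler proof of that result. The original argument counts
changes latent by latent. It must therefore match the learned latents to the true
ones before it can compare the counts, and much of the work goes into building that
matching. We count arc by arc. The two models share the same tree, so there is
nothing to match, and the permutation can be read off once the count is done.

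\section{Problem formulation}

We use the setting of \citet{layne2024}. The environments are the nodes of a finite
directed tree $\mathcal{T}=(\mathcal{E},\mathcal{A})$ with root $0$. They share a
feature map $\Psi=(\Psi_1,\dots,\Psi_k)^\top:\mathcal{X}\to\mathbb{R}^k$, whose
coordinates are the latents to be identified. The effects of the latents on the
target $Y$ in environment $e$ are
\begin{equation}\label{eq:weights}
  w_e=w_0+\sum_{a\in\mathrm{path}(0,e)}\delta_a\ \in\mathbb{R}^k ,
\end{equation}
so that $\delta_a=w_{e'}-w_e$ for an arc $a=(e,e')$. The matrix
$\Delta\in\mathbb{R}^{|\mathcal{A}|\times k}$ has rows $\delta_a^\top$. We write
$\|\cdot\|_0$ for the number of nonzero entries of a vector or matrix. A
\emph{permutation-scaling matrix} is a square matrix with exactly one nonzero entry
in each row and each column.

\subsection{Tree-based regularization}

A learned model consists of an arbitrary function
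$\hat\Psi:\mathcal{X}\to\mathbb{R}^k$, root weights $\hat w_0$, and a matrix
$\hat\Delta$ with rows $\hat\delta_a^\top$. These define $\hat w_e$ as in
\eqref{eq:weights}. TBR minimizes squared prediction error plus a multiple of
$\|\hat\Delta\|_0$. Its identifiability theory concerns models that \emph{fit
exactly}, meaning that
\begin{equation}\label{eq:fit}
  w_e^\top\Psi(x)=\hat w_e^\top\hat\Psi(x)
  \qquad\text{for all } e\in\mathcal{E},\ x\in\mathcal{X},
\end{equation}
and that satisfy $\|\hat\Delta\|_0\le\|\Delta\|_0$. If the model class contains the
ground truth, every sparsest exact fit satisfies this inequality.

\section{Identifiability via counting along arcs}\label{sec:ident}

\citet{layne2024} obtain their guarantee by composing their Propositions 3.4 and
3.7.\footnote{Numbering and comparisons refer to the arXiv version, whose appendix
calls these Propositions 4.4 and 4.7.} We first state the composed result, which we
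prove directly. We then recover each proposition in its original generality.

\subsection{Identification up to scaling and permutation}

The following are four of their five assumptions, under their names.

\begin{assumption}[Data-generating process]\label{ass:dgp}
In every environment $e$, the input $\mbX$ has support $\mathcal{X}$ and
$\mathbb{E}[Y\mid\mbX,e]=w_e^\top\Psi(\mbX)$.
\end{assumption}

Thus \eqref{eq:fit} says that the model has learned $\mathbb{E}[Y\mid\mbX,e]$. The
assumption has no other role.

\begin{assumption}[Sufficient representation variability]\label{ass:rep}
For some $x^1,\dots,x^k\in\mathcal{X}$, the vectors $\Psi(x^1),\dots,\Psi(x^k)$ form
a basis of $\mathbb{R}^k$.
\end{assumption}

It follows that \emph{the functions $\Psi_1,\dots,\Psi_k$ are linearly independent}:
if $v^\top\Psi$ vanishes on $\mathcal{X}$, then $v$ is orthogonal to a basis, so
$v=0$.

\begin{assumption}[1-sparse perturbations]\label{ass:sparse}
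No row of $\Delta$ has more than one nonzero entry.
\end{assumption}

\begin{assumption}[Sufficient perturbations]\label{ass:cover}
No column of $\Delta$ is zero.
\end{assumption}

\begin{theorem}[Identifiability of TBR; \citealp{layne2024}]\label{thm:main}
Under Assumptions \ref{ass:dgp}--\ref{ass:cover}, let a learned model fit exactly
with $\|\hat\Delta\|_0\le\|\Delta\|_0$. Then there is a permutation-scaling matrix
$\mbL$ such that
\begin{equation}\label{eq:concl}
  \Psi=\mbL\hat\Psi\ \text{ on }\mathcal{X},\qquad
  \hat w_e^\top=w_e^\top\mbL\ \text{ for all }e\in\mathcal{E},\qquad
  \hat\Delta=\Delta\mbL .
\end{equation}
\end{theorem}

Appendix \ref{app:main} gives the full proof.

\paragraph{Proof sketch}
Where the true predictor changes across an arc, the learned one must change too.
There are $\|\Delta\|_0$ such arcs and at most $\|\Delta\|_0$ nonzero entries in
$\hat\Delta$, so each of these arcs receives exactly one. The change across the arc
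is then both a multiple of one true latent and a multiple of one learned latent.

\subsection{The two original propositions}

Theorem \ref{thm:main} relies on neither of the statements below. We include them so
that every part of the original result is proved here. The first makes no sparsity
assumption and uses the fifth assumption of Layne et al.\ instead.

\begin{assumption}[Sufficient task variability]\label{ass:task}
The vectors $w_e$, $e\in\mathcal{E}$, span $\mathbb{R}^k$.
\end{assumption}

This is automatic in Theorem \ref{thm:main}, where the differences $\delta_a$
already span $\mathbb{R}^k$.

\begin{proposition}[Linear identification; their Proposition 3.4]\label{prop:linear}
Under Assumptions \ref{ass:dgp}, \ref{ass:rep} and \ref{ass:task}, every exact fit
satisfies \eqref{eq:concl} for some invertible $\mbL\in\mathbb{R}^{k\times k}$.
\end{proposition}

\begin{proposition}[Matrix form; their Proposition 3.7]\label{prop:matrix}
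Under Assumptions \ref{ass:sparse} and \ref{ass:cover}, every invertible
$\mbL\in\mathbb{R}^{k\times k}$ with $\|\Delta\mbL\|_0\le\|\Delta\|_0$ is a
permutation-scaling matrix.
\end{proposition}

Appendices \ref{app:linear} and \ref{app:matrix} prove these in a few lines each.

\section{Related work}

Theorem \ref{thm:main} and both propositions are due to \citet{layne2024}. The
contribution here is the shorter argument, whose ingredients have the following
precedents.

\parhead{Tree-based regularization.}
The original proof first constructs an invertible $\mbL$ with
$\hat\Delta=\Delta\mbL$. It then uses a lemma of \citet{lachapelle2022}, based on
the Leibniz formula for $\det\mbL$, to pair the columns of $\Delta$ with those of
$\hat\Delta$. For each pair it defines the sets of nonzero entries lost and gained,
shows in turn that both are empty, and deduces the zero pattern of $\mbL$. We keep
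two of its moves: subtracting across an arc, and using a bound on a sum to make
termwise inequalities tight. Applying the first to predictions instead of weights,
and the second to rows instead of columns, removes the need for linear
identification, the determinant lemma and the two families of sets.

\parhead{Sparse changes to latents.}
Taking differences between environments is standard in nonlinear ICA
\citep{khemakhem2020}. The closest precedent for the way we read off the permutation
is Theorem 1 of \citet{ahuja2022}, which matches 1-sparse perturbations of the
latents to 1-sparse guesses by the learner. That result builds on affine
identification and requires each guess to be 1-sparse. Here only the total number of
learned changes is bounded.

\parhead{Sparse mappings.}
\citet{lachapelle2023} and \citet{fumero2023} identify features from tasks that each
use few of them, the latter without knowing the number of features.
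\citet{park2026} treat nonlinear tasks on binary latents. These works let a task
involve several latents at once, which our count does not address. Linear
identification results like Proposition \ref{prop:linear} are well known
\citep{roeder2021,lachapelle2023}, and our proof of it is the usual one, phrased with
spans.

\section{Conclusion}

The identifiability guarantee for TBR follows from one subtraction and the
pigeonhole principle. Because the argument does not pass through linear
identification, it also applies to an encoder with more than $k$ outputs (Appendix
\ref{app:remarks}). Like the original, it assumes an exact fit at every node and
1-sparse true changes. Denser changes and finite samples call for other arguments.

\begin{thebibliography}{10}

\bibitem[Ahuja et~al.(2022)]{ahuja2022}
K.~Ahuja, J.~Hartford, and Y.~Bengio.
Weakly supervised representation learning with sparse perturbations.
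\emph{NeurIPS}, 2022. arXiv:2206.01101.

\bibitem[Fumero et~al.(2023)]{fumero2023}
M.~Fumero, F.~Wenzel, L.~Zancato, A.~Achille, E.~Rodol\`a, S.~Soatto,
B.~Sch\"olkopf, and F.~Locatello.
Leveraging sparse and shared feature activations for disentangled representation
learning. \emph{NeurIPS}, 2023. arXiv:2304.07939.

\bibitem[Hyv\"arinen and Pajunen(1999)]{hyvarinen1999}
A.~Hyv\"arinen and P.~Pajunen.
Nonlinear independent component analysis: Existence and uniqueness results.
\emph{Neural Networks}, 12(3):429--439, 1999.

\bibitem[Khemakhem et~al.(2020)]{khemakhem2020}
I.~Khemakhem, D.~Kingma, R.~Monti, and A.~Hyv\"arinen.
Variational autoencoders and nonlinear ICA: A unifying framework.
\emph{AISTATS}, 2020.

\bibitem[Lachapelle et~al.(2022)]{lachapelle2022}
S.~Lachapelle, P.~Rodr\'iguez L\'opez, Y.~Sharma, K.~Everett, R.~Le~Priol,
A.~Lacoste, and S.~Lacoste-Julien.
Disentanglement via mechanism sparsity regularization: A new principle for nonlinear
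ICA. \emph{CLeaR}, 2022. arXiv:2107.10098.

\bibitem[Lachapelle et~al.(2023)]{lachapelle2023}
S.~Lachapelle, T.~Deleu, D.~Mahajan, I.~Mitliagkas, Y.~Bengio, S.~Lacoste-Julien,
and Q.~Bertrand.
Synergies between disentanglement and sparsity: Generalization and identifiability
in multi-task learning. \emph{ICML}, 2023. arXiv:2211.14666.

\bibitem[Layne et~al.(2024)]{layne2024}
E.~Layne, J.~Hartford, S.~Lachapelle, M.~Blanchette, and D.~Sridhar.
Sparsity regularization via tree-structured environments for disentangled
representations. arXiv:2405.20482, 2024. Journal version in \emph{TMLR}, 2025.

\bibitem[Locatello et~al.(2019)]{locatello2019}
F.~Locatello, S.~Bauer, M.~Lucic, G.~R\"atsch, S.~Gelly, B.~Sch\"olkopf, and
O.~Bachem.
Challenging common assumptions in the unsupervised learning of disentangled
representations. \emph{ICML}, 2019.

\bibitem[Park et~al.(2026)]{park2026}
K.~Park, K.~Frans, and P.~Abbeel.
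Disentanglement from nonlinear task sparsity. arXiv:2612.17731, 2026.

\bibitem[Roeder et~al.(2021)]{roeder2021}
G.~Roeder, L.~Metz, and D.~Kingma.
On linear identifiability of learned representations. \emph{ICML}, 2021.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Subtracting \eqref{eq:fit} at the two ends of an arc $a$ gives
\begin{equation}\label{eq:arc}
  \delta_a^\top\Psi=\hat\delta_a^\top\hat\Psi\quad\text{on }\mathcal{X}.
\end{equation}
By Assumption \ref{ass:sparse}, exactly $\|\Delta\|_0$ arcs have $\delta_a\neq0$.
For each of them the left side of \eqref{eq:arc} is a nonzero function by Assumption
\ref{ass:rep}, so $\hat\delta_a\neq0$. Since $\|\hat\Delta\|_0\le\|\Delta\|_0$, each
of these $\hat\delta_a$ has exactly one nonzero entry.

For each $i$, Assumption \ref{ass:cover} provides an arc $a$ with
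$\delta_{a,i}\neq0$. Let $\pi(i)$ be the position of the nonzero entry of
$\hat\delta_a$. Then \eqref{eq:arc} reads
\begin{equation}\label{eq:match}
  \delta_{a,i}\,\Psi_i=\hat\delta_{a,\pi(i)}\,\hat\Psi_{\pi(i)},
\end{equation}
with both coefficients nonzero. No two of the $\Psi_i$ are proportional, so $\pi$ is
injective, hence a permutation. Thus $\Psi=\mbL\hat\Psi$ for a permutation-scaling
matrix $\mbL$.

For the other two identities in \eqref{eq:concl}, substitute
$\hat\Psi=\mbL^{-1}\Psi$ into \eqref{eq:fit} and \eqref{eq:arc} and compare
coefficients of the linearly independent $\Psi_i$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:linear}}\label{app:linear}

\begin{proof}
By Assumption \ref{ass:task}, each $\Psi_i$ is a linear combination of the functions
$w_e^\top\Psi=\hat w_e^\top\hat\Psi$. Hence $\Psi=\mbL\hat\Psi$ for some
$\mbL\in\mathbb{R}^{k\times k}$. By Assumption \ref{ass:rep}, the range of $\mbL$
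contains a basis, so $\mbL$ is invertible. Substituting $\hat\Psi=\mbL^{-1}\Psi$
into \eqref{eq:fit} and comparing coefficients gives $\hat w_e^\top=w_e^\top\mbL$.
Subtracting across each arc gives $\hat\Delta=\Delta\mbL$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:matrix}}\label{app:matrix}

This is the case $\Psi(x)=\mbL x$, $\hat\Psi(x)=x$ of Theorem \ref{thm:main}, with
$\mathcal{X}=\mathbb{R}^k$, $w_0=\hat w_0=0$ and $\hat\Delta=\Delta\mbL$. In this
case the count is a single identity, which we write out as a stand-alone proof.

\begin{proof}
Each nonzero entry $\delta_{a,i}$ of $\Delta$ is alone in its row, so row $a$ of
$\Delta\mbL$ is $\delta_{a,i}\mbL_{i,:}$. The other rows of $\Delta\mbL$ are zero.
Therefore
\[
  0\ \ge\ \|\Delta\mbL\|_0-\|\Delta\|_0
  =\sum_{(a,i):\ \delta_{a,i}\neq0}\bigl(\|\mbL_{i,:}\|_0-1\bigr).
\]
An invertible matrix has no zero row, so every term is nonnegative, hence zero. Every
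$i$ occurs in the sum by Assumption \ref{ass:cover}, so each row of $\mbL$ has
exactly one nonzero entry. By invertibility, these entries lie in distinct columns.
\end{proof}

\subsection{Remarks on Section \ref{sec:ident}}\label{app:remarks}

\parhead{On an unknown number of latents.}
Let $\hat\Psi$, $\hat w_0$ and the $\hat\delta_a$ have any number $m$ of coordinates,
and keep the other hypotheses of Theorem \ref{thm:main}. Appendix \ref{app:main}
applies unchanged through the injectivity of $\pi$. So $m\ge k$, and each $\Psi_i$ is
a nonzero multiple of some $\hat\Psi_j$ whose column in $\hat\Delta$ is nonzero.
Conversely, the arcs with $\delta_a\neq0$ use up all the nonzero entries of
$\hat\Delta$, so by \eqref{eq:arc} every such $\hat\Psi_j$ is a nonzero multiple of a
true latent. Discarding the coordinates with zero columns and keeping one from each
group of proportional coordinates therefore recovers $k$, and recovers $\Psi$ up to
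permutation and scaling.

\parhead{On fitting at every node.}
Proposition 3.4 of Layne et al.\ requires \eqref{eq:fit} at every node, as we do. A
fit at the leaves alone would not suffice. Take $k=2$ and a root with two leaves, with
$w_0=0$ and changes $(1,0)$ and $(0,1)$, so that the leaves predict $\Psi_1$ and
$\Psi_2$. The entangled encoder $\hat\Psi=(\Psi_1,\Psi_2-\Psi_1)$, with
$\hat w_0=(1,0)$ and changes $(0,0)$ and $(0,1)$, fits both leaves and has
$\|\hat\Delta\|_0=1<\|\Delta\|_0$.

\end{document}
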